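# Can Batch Normalization Provably Smooth the Landscape? An Exponential Speedup in Deep Linear Networks with a Tuned Stabilizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Santurkar, Tsipras, Ilyas and Mądry proposed that batch normalization (BatchNorm) speeds up training by smoothing the loss. Their theory covers one layer, and later work found that stacking BatchNorm layers makes gradients explode. We prove that there is a regime in which their explanation holds at every depth $L$. We study full-batch training of linear networks of large fixed width, with whitened inputs and labels, Gaussian hidden weights and a zero initial readout. The weight variance is tuned to BatchNorm's stabilizer $\varepsilon$, within a window that does not depend on $L$. With high probability, the loss is $\mathrm{poly}(L)$-smooth along the whole trajectory, and gradient descent reaches any fixed accuracy in $\mathrm{poly}(L)$ steps.

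Freezing the batch statistics preserves every initial activation but makes the curvature exponential in $L$. The frozen network and the unnormalized network both need exponentially many steps, even when internal covariate shift is removed. These lower bounds assume stable step sizes, one step size for all hidden layers, and mild bounds on the step sizes.

## 1 Introduction

BatchNorm [9] was introduced to reduce *internal covariate shift* (ICS), the change in a layer's inputs caused by updates to earlier layers. Santurkar et al. [17] gave experimental evidence against this account, using convolutional networks and 25-layer linear networks. They argued that BatchNorm works by making the landscape smoother. In support, they showed that one BatchNorm layer subtracts two nonnegative terms from the squared gradient norm.

It is not clear that this effect survives depth. At infinite width, stacked BatchNorm layers with Gaussian weights amplify gradients exponentially [20]. Their worst-case Lipschitz constants are exponential as well [19]. This leaves the main claim of [17] unsettled: *is there a deep network that trains quickly because BatchNorm smooths its landscape?*

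**Our Contributions.** We answer yes for deep linear networks of large fixed width. We assume full-batch training on whitened inputs and labels, Gaussian hidden weights, and a zero initial readout. We use the usual formula $(y-\text{mean})/\sqrt{\varepsilon+\text{variance}}$, with weight variance slightly above $\varepsilon/\text{fan-in}$. The stabilizer therefore matters far more than under default settings. The following statements hold with high probability.

1. The BatchNorm loss is polynomially smooth on a region that connects the initialization to a global minimum. Gradient descent on all layers converges in polynomial time. The first layer must learn a new subspace, so training the readout alone would fail.
2. The same network with frozen statistics has exponential curvature. It needs exponential time for all stable step sizes, provided the readout step is not exponentially small.
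3. The unnormalized network needs exponential time at every fixed weight variance, for all stable step sizes with hidden step below a constant.
4. At fixed width, no bounded smooth layer that acts on one example at a time avoids both collapse and gradient explosion, when weights and biases are Gaussian.

In items 2 and 3 the hidden layers share one step size. Both lower bounds also hold for an algorithm that has no ICS.

Sections 2 and 3 describe the comparisons and the mechanism informally. Section 4 states the theorems, Section 5 discusses related work, and Section 6 concludes. All proofs are in Appendix A.

## 2 Batch normalization, initialization and covariate shift

A speedup does not reveal its own cause. Two other explanations have to be excluded.

### 2.1 Is BatchNorm only a good initialization?

Record every batch statistic at initialization and treat it as a constant afterwards. We call the result the *frozen twin*. It starts with the same weights and activations as the BatchNorm network, and its readout faces the same well-conditioned problem. The only difference is that its statistics do not respond to the weights. This is a many-layer version of the comparison in Theorem 4.1 of [17].

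### 2.2 Would removing ICS be enough?

Definition 2.1 of [17] measures ICS as the gap between two gradients of a layer. One is the gradient that the layer applies. The other is the gradient it would see after the earlier layers are updated. This gap can be closed by updating the layers from input to output and recomputing the gradient each time. We call this *ICS-free descent*, and we count a whole sweep as one step.

## 3 Why does the smoothing survive depth?

### 3.1 A cancellation in every layer

Suppose that the features span $n$ dimensions in layers of width $d$. Let the weight variance exceed $\varepsilon/d$ by a factor $1+p$. A perturbation of the features has three parts:

- a rotation of the input space, which passes through every layer unchanged;
- a distortion within the feature subspace, which BatchNorm contracts at a rate of order $p$;
- a tilt of the feature subspace.

In the frozen twin, the tilt grows at a rate of order $p$. In the BatchNorm network, the derivative of the batch variance cancels this growth to first order. That derivative is one of the two terms identified in [17]. The remaining error is of order $p^2+p/\sqrt d$.

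Gaussian matrices of finite width contract tilts at rate $1/d$, which beats this error when $p\ll d^{-1/2}$. On the other side, $p\gg1/d$ is enough to keep the features well conditioned. Our window lies between these two scales. For fixed $p$, it disappears at infinite width.

### 3.2 Are batch statistics the only way?

If a layer processes examples separately, it treats a perturbed example just as it treats a second example. Contracting perturbations then tends to merge inputs. BatchNorm escapes this because its statistics react to a change in the weights. Theorem 4.5 makes the obstruction precise for bounded smooth layers with Gaussian weights and biases.

## 4 Theoretical Analysis

### 4.1 Setup

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

Fix $N>n\ge2$. The batch consists of inputs $x_i\in\mathbb R^N$ with mean zero and identity covariance. The labels are $Ax_i\in\mathbb R^n$, where $AA^\top=I$. A unit computing $z^\top x$ has batch mean zero and batch variance $|z|^2$.

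As in the analysis of [17], BatchNorm's scale and shift are constants, here $1$ and $0$. We take $\varepsilon=1$. For general $\varepsilon$, multiply the hidden weight variances and the hidden step size by $\varepsilon$. BatchNorm then acts on each row of a matrix by
$$\psi(z)=z/\sqrt{1+|z|^2}.$$
The network and its loss are
$$H_0=\psi(U),\qquad H_\ell=\psi(W_\ell H_{\ell-1}),\qquad F=VH_L,\qquad \mathcal L=\tfrac12|F-A|^2 .$$
Here $U$ is $n\times N$, $W_1$ is $d\times n$, the matrices $W_2,\dots,W_L$ are $d\times d$, and $V$ is $n\times d$.

Initially $V=0$, and all other entries are independent $\mathcal N(0,(1+p)/\text{fan-in})$. Put $\mu=p/(n+2)$. Our *window* is
$$d\ge d_0,\qquad C_0/d\le p\le c_0/\sqrt d, \tag{1}$$
where the positive constants $d_0,C_0,c_0$ depend only on $n$ and are fixed in the proofs.

Write $H_0=D_0U$ and $H_\ell=D_\ell W_\ell H_{\ell-1}$, with $D_\ell$ diagonal. The *frozen twin* fixes each $D_\ell$ at its initial value. The *vanilla network* has $D_\ell=I$.

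We have $\psi(ZQ)=\psi(Z)Q$ whenever $QQ^\top=I$. Hence
$$H_L=P(\Sigma,W)\,U,\qquad \Sigma=UU^\top,\qquad W=(W_1,\dots,W_L),$$
for a smooth function $P$ with values in $\mathbb R^{d\times n}$.

Both algorithms use step size $\eta$ for $U,W$ and step size $\eta_V$ for $V$. A run is *stable* if, along the segment of every update, the Hessian in the updated parameters is at most the diagonal matrix of inverse step sizes. This is the usual condition that the step size be at most the inverse smoothness. A stable update lowers the loss by at least
$$\sum_{\text{updated layers}}\frac{|\text{change in the layer}|^2}{2\cdot\text{step size}}. \tag{2}$$

### 4.2 Theoretical Results

**Theorem 4.1 (Polynomial smoothness at every depth).** *Assume (1) and let $\zeta>0$. There are $a=a(n)$ and $C=C(n,N,d,p,\zeta)$ such that, for every $L$, the following holds with probability at least $1-\zeta$. Let $K=CL^a$. On the ball of radius $1/K$ around the initial $(\Sigma,W)$, the first and second derivatives of $P$ have norm at most $K$. On the same ball, the singular values of $P$ lie in $[1/C,C]$.*

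Thus the loss is $O(K^2)$-smooth wherever $(\Sigma,W)$ lies in this ball and $V$ is bounded. This region contains every rotation of $U$, and it contains a global minimum.

**Theorem 4.2 (BatchNorm trains in polynomial time).** *Assume (1) and let $\zeta>0$. There is $C=C(n,N,d,p,\zeta)$ such that, for every $L$, the following holds with probability at least $1-\zeta$. Gradient descent with $\eta_V=1/(2d)$ and any $\eta\le1/(CL^{5a})$ is stable, and*
$$\mathcal L_t\le C(1-\eta/C)^t\qquad\text{for all }t.$$

So $O(L^{5a}\log(1/\delta))$ steps suffice to reach loss $\delta$.

In the remaining theorems, $L\to\infty$ with the widths and variances fixed. Since $V=0$ initially, the first step moves only $V$. It takes the BatchNorm network and its twin to the same point.

**Theorem 4.3 (The same activations without the smoothing).** *Assume (1). With probability tending to one:*

*(i) After the first step, the Hessian of the twin has an eigenvalue of at least $\eta_V^2e^{\mu L/3}$.*

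*(ii) Every stable run of gradient descent or ICS-free descent on the twin with $\eta_V\ge e^{-\mu L/12}$ satisfies*
$$\mathcal L_t\ge\tfrac12|A(I-\Pi_0)|^2-o(1)\qquad\text{for all }t\le e^{\mu L/8}.$$
*Here $\Pi_0$ is the projection onto the row space of the initial $U$.*

The leading term is almost surely positive, and its mean is $\frac n2(1-n/N)$.

**Theorem 4.4 (Rescaling and removing ICS do not suffice).** *Fix $d\ge n$ and $s>0$. Initialize the vanilla network with variance $s^2/\text{fan-in}$ and $V=0$. There is $c>0$ such that the following holds with probability tending to one. Every stable run of gradient descent or ICS-free descent, with $\eta\le c$ and any $\eta_V$, satisfies $\mathcal L_t\ge\frac{n-1}2-o(1)$ for all $t\le e^{cL}$.*

**Theorem 4.5 (Per-example layers collapse or explode).** *Let $\Phi:\mathbb R^d\to\mathbb R^d$ be bounded and $C^1$, with a bounded derivative that is nonzero almost everywhere. Let $h_\ell=\Phi(W_\ell h_{\ell-1}+b_\ell)$. Suppose that the weights and the biases are independent centered Gaussians, each kind with a fixed positive variance. Then one of the following holds.*

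*(i) For some $c>0$ and any two inputs, $|h_L-h_L'|\le e^{-cL}$ with probability tending to one.*

*(ii) For any input, $\max_\ell\|\partial h_L/\partial b_\ell\|\ge\exp(L^{1/3})$ with probability tending to one.*

This covers tanh, and layer normalization with any $\varepsilon>0$. BatchNorm removes biases, so Theorem 4.1 is unaffected by adding them. It shows that our network suffers neither failure.

## 5 Related work

Yang et al. [20] derive exponential gradient growth for BatchNorm with $\varepsilon=0$ at infinite width. The idea of slowing this growth by making the network nearly linear, including through $\varepsilon$, is theirs. We show that in linear networks of finite width, the window (1) removes the exponential growth of parameter gradients.

The closest positive result is due to Meterez et al. [13]. They bound the expected log-gradient at initialization for linear BatchNorm networks with orthogonal weights and batch size equal to the width. They do not prove convergence, and orthogonal linear networks already train without normalization [8]. Soleymani et al. [19] construct weights with exponential Lipschitz constants, so smoothness cannot be expected for all weights.

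Daneshmand et al. [4, 5] study how BatchNorm prevents rank collapse. The isometry gap of Joudaki et al. [10] is one ingredient of our potential $\Theta$ below. The twin shares these forward properties, so they do not explain our separation.

Convergence with BatchNorm is known for shallow problems [3, 11]. Convergence to stationary points is known under smoothness assumptions [1].

Without normalization, Gaussian linear networks train quickly when the width grows with the depth [6]. Shamir [18] and Hu et al. [8] prove lower bounds for narrow networks, which rest on vanishing outputs. Theorem 4.4 covers every fixed variance, and also ICS-free descent, under our stability and readout assumptions. The link between a negative Lyapunov exponent and merging trajectories, used in Theorem 4.5, is classical [2, 12].

## 6 Conclusions

For Gaussian linear networks in the window (1), the one-layer effect found in [17] compounds into an exponential gain in smoothness. Under the stated conditions on the data and step sizes, it gives an exponential gain in training time. Copying BatchNorm's initial activations does not recover this gain, and neither does removing ICS.

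We do not prove that BatchNorm smooths nonlinear networks, or networks with negligible $\varepsilon$. The results of [20] point the other way there. Our lower bounds do not cover layerwise, adaptive or unstable step sizes. We have not optimized the exponent $a$ or the width $d_0$.

## A Proofs

### A.1 Notation and basic facts

By equivariance, we may study $P$ with $U$ replaced by $\Sigma^{1/2}$. Each $H_\ell$ then has $n$ columns and, almost surely, full column rank.

Condition on one layer $H$, and use primes for the next layer. Put
$$M=\frac{1+p}{\text{number of rows of }H}\,H^\top H,\qquad q=\operatorname{tr}M\le2,\qquad \bar M=M-\mu I,$$
$$\tau=q+n\mu\ge p/2,\qquad \delta=|\bar M|/\tau\le1,\qquad \omega=\tau+d^{-1/2}.$$

In A.1–A.3, the constants $c,C$ depend only on $n$, and we assume $C_0\ge1\ge c_0$. For a random $X$, the notation $X=O(y)$ means that $(\mathbb E|X|^r)^{1/r}\le C_{n,r}\,y$ for each fixed $r$ and all large $d$, uniformly in the current state. Only finitely many $r$ are needed.

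We have $\tau\le2n\mu+\sqrt n\,\tau\delta$. So either $\tau\le4p$ or $\delta\ge1/(2\sqrt n)$. Consequently
$$\omega^2\le C(1/d+\tau^2\delta^4),\qquad \tau\omega\le C(c_0/d+\tau\delta^4). \tag{3}$$

Write $WH=GM^{1/2}$, where $G$ is a standard Gaussian $d\times n$ matrix with rows $g_j$. Let
$$s_j=(1+g_j^\top Mg_j)^{-1/2},\qquad D=\operatorname{diag}(s_j),\qquad S=G^\top D^2G/d,\qquad S_0=G^\top G/d.$$
With $\Delta=(1+p)S-I$, we have $H'=DGM^{1/2}$ and $M'=M^{1/2}(I+\Delta)M^{1/2}$.

**Fact A.1 (One forward step).** *Both $S^{-1}$ and $S_0^{-1}$ are $O(1)$. Moreover,*
$$S=S_0-(qI+2M)+O(\tau\omega),\qquad \Delta=O(\omega),\qquad \mathbb E\Delta=-(\operatorname{tr}\bar M)I-2\bar M+O(\tau\omega).$$

*Proof.* We have $s_j^2=1-g_j^\top Mg_j+O(\tau^2)$ and $\mathbb E[(g^\top Mg)gg^\top]=qI+2M$. An average of $d$ independent centered terms of size $O(\tau)$ is $O(\tau/\sqrt d)$. This gives the expansion of $S$. The claims about $\Delta$ follow from $p=(n+2)\mu$.

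For the inverses, note that
$$S_0\succeq S\succeq\frac1d\sum_j\frac{g_jg_j^\top}{1+2|g_j|^2}.$$
Split this sum into blocks of a fixed size that depends on $n$ and $r$. If the size is large enough, the least eigenvalue of a block has a finite moment of order $-r$. This follows from Hölder's inequality and the inverse moments of Wishart matrices. Concavity of $\lambda_{\min}$ and convexity of $x^{-r}$ transfer the bound to the average. ∎

These inverse bounds control all Taylor remainders below for logarithms and powers of $S$ and $S_0$. They also give $\tau/\tau'=O(1)$.

**Fact A.2 (From drift to exponential moments).** *Suppose $x\le y$, $y=O(\omega)$ and $e^x=O(1)$. Then $\mathbb Ee^{\alpha x}\le1+\alpha\mathbb Ey+C\alpha^2\omega^2$ for $0<\alpha\le1$.*

*Proof.* Put $z=\min(y,\max(x,0))$. Then $x\le z\le y$, $|z|\le|y|$ and $\max(1,e^z)\le1+e^x$. Taylor's formula gives $e^{\alpha z}\le1+\alpha y+\alpha^2y^2(1+e^x)$. Now apply Hölder's inequality. ∎

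### A.2 Conditioning of the features

Define
$$\Theta=2n\log\frac{\tau}{2n\mu}-\log\det\frac M\mu
= n\log\frac{(q+n\mu)^2}{4qn\mu}+\log\frac{(q/n)^n}{\det M}.$$
As a function of $M/\mu$, it is nonnegative and has compact sublevel sets in the positive definite cone. Its only zero is $I$, where its Hessian is positive definite. Therefore
$$c\delta^2\le\min(\Theta,1)\le C\delta^2.$$
Let $\chi=\Theta^2/2$ if $\Theta\le1$, and let $\chi=\Theta-\frac12$ otherwise.

**Lemma A.3.** *We have $\chi'-\chi=O(\omega)$, $e^{\chi'-\chi}=O(1)$, and*
$$\mathbb E(\chi'-\chi)\le-c\tau\delta^4+C/(pd^2).$$
*If $C_0$ is large, there is $\alpha=\alpha(n)>0$ such that $\sup_\ell\mathbb E[e^{\alpha\chi_\ell}\mid U]\le e^{\alpha\chi_0}+C$.*

*Proof.* Put $\Gamma=(2n\bar M-(\operatorname{tr}\bar M)I)/\tau$, so that $|\Gamma|\le C\delta$. Then
$$\Theta'-\Theta=2n\log\big(1+\operatorname{tr}(M\Delta)/\tau\big)-\log\det(I+\Delta)=\operatorname{tr}(\Gamma\Delta)+O(\omega^2).$$
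The first two claims follow, because $\chi$ is an increasing 1-Lipschitz function of $\Theta$. By Fact A.1,
$$\mathbb E(\Theta'-\Theta)\le-\frac{4n|\bar M|^2+(n-2)(\operatorname{tr}\bar M)^2}{\tau}+C\omega^2\le-\tau\delta^2+C\omega^2 .$$
We also have $\chi'-\chi\le\min(\Theta,1)(\Theta'-\Theta)+\frac12(\Theta'-\Theta)^2$. Together with (3), this gives
$$\mathbb E(\chi'-\chi)\le-c\tau\delta^4+C(\delta^2/d+d^{-2}+\tau^2\delta^4).$$
By the AM–GM inequality, $C\delta^2/d\le\frac c4\tau\delta^4+C'/(\tau d^2)$. This proves the drift bound when $\tau$ is below a small constant $\tau_0$.

Now let $\tau\ge\tau_0$. For large $d$ we have $q\ge\tau_0/2$, and
$$\Theta'-\Theta=2n\log\frac{\operatorname{tr}(M\,\mathbb ES)}q-\log\det\mathbb ES+O(d^{-1/2}).$$
Jensen's inequality gives $\operatorname{tr}(M\,\mathbb ES)\le q/(1+q)$. In an eigenbasis of $M$, the matrix $\mathbb ES$ is diagonal. Jensen's inequality with weight $g_i^2$ bounds its $i$th entry below by $1/(1+q+2M_{ii})$. Since $n\ge2$, we get $\det\mathbb ES\ge(1+2q)^{-n}$. Hence
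$$\mathbb E(\Theta'-\Theta)\le-n\log\frac{(1+q)^2}{1+2q}+o(1)\le-c.$$
In this range $\Theta\to\infty$ uniformly as $d\to\infty$, so $\mathbb E(\chi'-\chi)=\mathbb E(\Theta'-\Theta)+o(1)$. This completes the drift bound.

For small $\alpha$, Fact A.2 and (3) give $\mathbb Ee^{\alpha(\chi'-\chi)}\le1-c\alpha\tau\delta^4+C\alpha/d$. If $\Theta\ge1$, then $\tau\delta^4\ge cp$. So for large $C_0$,
$$\mathbb Ee^{\alpha\chi'}\le(1-c\alpha p)e^{\alpha\chi}+Cp.$$
Iterating this inequality proves the last claim. ∎

### A.3 Propagation of perturbations

Decompose a tangent vector at $H$ as $\dot H=HB+Y$, with $H^\top Y=0$. Let $\operatorname{sym}$ denote the symmetric part, and put
$$b=M^{1/2}\operatorname{sym}(B)M^{1/2},\qquad \beta=b/\tau,$$
$$T=(H^\top H)^{-1/2}\,Y^\top Y\,(H^\top H)^{-1/2},\qquad \nu=\operatorname{tr}T+|\beta|^2 .$$
We have $\nu=0$ exactly for rotations, that is, for $\dot H=H\Omega$ with $\Omega$ antisymmetric. By equivariance, a rotation $H\Omega$ is mapped to $H'\Omega$. In all other cases we rescale so that $\nu=1$.

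Since $H^\top Y=0$, we can write $WY=\Xi T^{1/2}M^{1/2}$, where $\Xi$ is standard Gaussian and independent of $G$. Let $\Pi_G$ be the projection onto the column space of $G$. Define
$$\mathcal W=\Xi^\top(I-\Pi_G)\Xi/d,\qquad T^\circ=S_0^{-1/2}T^{1/2}\mathcal WT^{1/2}S_0^{-1/2}.$$
The matrix $d\,\mathcal W$ is Wishart with $d-n$ degrees of freedom, and it is independent of $G$. The matrix $T^\circ$ is what $T$ would become in a vanilla layer.

**Lemma A.4 (The cancellation).** *Up to orthogonal conjugation, $T'=T^\circ+O(\tau\omega)$. Moreover, $\nu'=1+O(\omega)$ and*
$$\mathbb E\nu'\le1+|\beta|^2(C\tau\delta-4\mu)+C\omega^2 .$$

*Proof.* Let $y_j$ be the rows of $\Xi T^{1/2}$. Differentiating $s_j$ gives
$$\dot s_j=-s_j^3\,(g_j^\top bg_j+g_j^\top My_j).$$
So $\dot H'=H'B+\mathbf CM^{1/2}$, where $\mathbf C$ has rows $s_jy_j+\dot s_jg_j$. Put $X=G^\top D\mathbf C/d$ and $Z=\mathbf C^\top\mathbf C/d$. Projecting onto the column space of $DG$ gives
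$$B'=B+M^{-1/2}S^{-1}XM^{1/2},\qquad Y'=(\mathbf C-DGS^{-1}X)M^{1/2}.$$

We have $(I+\Delta)^{1/2}M^{1/2}=\mathcal O\,M'^{1/2}$ for an orthogonal matrix $\mathcal O$. After conjugation by $\mathcal O$, the following identities are exact:
$$b'=(1+p)\big[S^{1/2}bS^{1/2}+\operatorname{sym}(S^{-1/2}XMS^{1/2})\big],$$
$$T'=S^{-1/2}(Z-X^\top S^{-1}X)S^{-1/2}.$$

Let $X_0=\frac1d\sum_jg_jy_j^\top$ and $Z_0=\frac1d\sum_jy_jy_j^\top$. Expand as in Fact A.1, using $\mathbb E[(g^\top My)yg^\top]=TM$ and the fact that terms odd in $y$ are centered. This gives
$$X=X_0-(\operatorname{tr}b)I-2b+O(\tau\omega),$$
$$Z=Z_0-qT-TM-MT+O(\tau\omega),$$
$$S^{-1/2}=S_0^{-1/2}+\tfrac q2I+M+O(\tau\omega).$$
Since $X_0=O(\omega)$, we also have $X^\top S^{-1}X=X_0^\top S_0^{-1}X_0+O(\tau\omega)$. Moreover, $Z_0-X_0^\top S_0^{-1}X_0=T^{1/2}\mathcal WT^{1/2}=T+O(\omega)$. Therefore
$$T'-T^\circ=(\tfrac q2I+M)T+T(\tfrac q2I+M)-qT-TM-MT+O(\tau\omega)=O(\tau\omega).$$
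In particular, $\operatorname{tr}T'=\operatorname{tr}T+O(\omega)$. Since $\mathbb E\operatorname{tr}T^\circ=\frac{d-n}{d-n-1}\operatorname{tr}T$, we get $\mathbb E\operatorname{tr}T'\le\operatorname{tr}T+C\omega^2$.

Expanding $b'$ and $\tau/\tau'$ in the same way gives
$$\beta'=\beta+\operatorname{sym}(\Delta\beta)-\beta\operatorname{tr}(M\Delta)/\tau+\operatorname{sym}(XM)/\tau+O(\omega^2).$$
So $\beta'=\beta+O(\omega)$, and
$$\mathbb E\beta'=\beta-\mu\big((\operatorname{tr}\beta)I+2\beta\big)+O(\tau\delta|\beta|+\omega^2).$$
It follows that $\mathbb E|\beta'|^2\le|\beta|^2(1-4\mu+C\tau\delta)+C\omega^2$. ∎

The quantity $\nu$ need not decrease on average. We therefore use a logarithmic average over a standard Gaussian vector $v\in\mathbb R^n$. For a small constant $\kappa\in(0,1)$, put
$$f(T,u)=\mathbb E_v\log(v^\top Tv+u),\qquad \varphi=f(T,\kappa\nu).$$
Then $\kappa\nu\le e^\varphi\le2\nu$. Rescaling $\dot H$ does not change $\varphi'-\varphi$.

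**Lemma A.5.** *The constants in (1), and positive constants $\kappa,k,\alpha$ depending only on $n$, can be chosen so that $\exp(\alpha(\varphi+k\chi))$ is a supermartingale along the layers.*

*Proof.* Let $J(T)=\mathbb E_v(v^\top Tv+\kappa)^{-1}\le1/\kappa$, and abbreviate $J=J(T)$. Since $f$ is concave, its tangent plane at $(T^\circ,\kappa)$ gives
$$\varphi'-\varphi\le y:=\big[f(T^\circ,\kappa)-f(T,\kappa)\big]+\frac n\kappa|T'-T^\circ|+\kappa J(T^\circ)(\nu'-1).$$

The ordered eigenvalues of $T^\circ$ and $T$ agree up to the factor
$$\max\big(\|\mathcal W\|\|S_0^{-1}\|,\ \|\mathcal W^{-1}\|\|S_0\|\big)=1+O(d^{-1/2}).$$
Both $f$ and $J$ are monotone functions of the eigenvalues. So the bracket is $O(\omega)$ and $J(T^\circ)=J\cdot(1+O(\omega))$, with constants independent of $\kappa$. For fixed $\kappa$, it follows that $y=O(\omega)$. Also $e^{\varphi'-\varphi}\le2\nu'/\kappa=O(1)$.

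*The mean of the bracket.* The vector $S_0^{-1/2}v$ is rotation invariant. Its squared norm has the law of $d|v|^2/\chi^2_{d-n+1}$. Hence $v^\top T^\circ v$ has the law of $\rho\,v^\top Tv$, where $\rho=\chi^2_{d-n}/\chi^2_{d-n+1}$ is a ratio of independent chi-squared variables, independent of $v$.

We have $\mathbb E(\rho-1)=1/d+O(d^{-2})$ and $\mathbb E(\rho-1)^2=4/d+O(d^{-2})$. Put $\lambda=v^\top Tv/(v^\top Tv+\kappa)$. The inequality $\log(1+x)\le x-x^2/2+x^3/3$ gives
$$\mathbb E_\rho\log(1+\lambda(\rho-1))\le\frac{\lambda-2\lambda^2}d+Cd^{-3/2}\le\frac{-1+3(1-\lambda)}d+Cd^{-3/2}.$$
Since $\mathbb E_v(1-\lambda)=\kappa J$, the bracket has mean at most $(-1+3\kappa J)/d+Cd^{-3/2}$.

*The other terms.* If $C\tau\delta>2\mu$, then $\tau\le2n\mu+\sqrt n\,\tau\delta$ forces $\delta\ge c$. So $C\tau\delta-2\mu\le C'\tau\delta^4$ always holds. Lemma A.4 and (3) now give
$$\mathbb Ey\le-\frac1d+\kappa J\Big(\frac Cd-2\mu|\beta|^2\Big)+\frac C\kappa\Big(\frac{c_0}d+\tau\delta^4\Big)+Cd^{-3/2},$$
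with $C$ independent of $\kappa$.

If $|\beta|^2\ge\frac12$, the second term is nonpositive for large $C_0$. Otherwise $\operatorname{tr}T\ge\frac12$, and
$$\kappa J\le\mathbb E\frac{\kappa}{\kappa+v_1^2/(2n)}\le C\sqrt\kappa.$$
Choose $\kappa$ small and then $c_0$ small. For large $d$ we obtain $\mathbb Ey\le-1/(2d)+C\tau\delta^4$.

Next choose $k\ge1$ large and then $C_0$ large. Lemma A.3 and (3) give
$$\mathbb E[y+k(\chi'-\chi)]\le-\frac1{4d}-\tau\delta^4\le-c\omega^2.$$
Fact A.2 with small $\alpha$ finishes the proof. The width $d_0$ is chosen last. ∎

### A.4 Proof of Theorem 4.1

Constants may now depend on $n,N,d,p,\zeta$. We write "poly" for a bound $CL^{a'}$ in which $a'$ depends only on $n$. With probability at least $1-\zeta$, the following all hold.

- The eigenvalues of the initial $\Sigma$ lie in $[1/C,C]$, and every $|W_\ell|$ is poly.
- Every $e^{\chi_\ell}$ is poly, and $e^{\chi_L}\le C$. This follows from Lemma A.3 and Markov's inequality.
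- For every layer $s$ and every coordinate perturbation of $H_s$, we have $e^{\varphi_\ell+k\chi_\ell}\le\mathrm{poly}\cdot e^{\varphi_s+k\chi_s}$ for all $\ell\ge s$. This follows from Lemma A.5, the maximal inequality for nonnegative supermartingales, and a union bound.

The definition of $\Theta$ and the bound $q\le2$ give $\lambda_{\min}(M_\ell)\ge ce^{-\chi_\ell}$. So every pseudoinverse $H_\ell^+$ has poly norm, and $\|H_L^+\|\le C$. Consequently $\nu_s$ is poly, and so is every later $\nu_\ell$.

*Jacobians at initialization.* Write $\dot H_\ell=H_\ell\Omega_\ell+N_\ell$, where $\Omega_\ell$ is the antisymmetric part of $B_\ell$. Then $|N_\ell|\le\mathrm{poly}\cdot\sqrt{\nu_\ell}$. Rotations propagate exactly and $\psi$ is 1-Lipschitz, so
$$|\Omega_{\ell+1}-\Omega_\ell|\le\|H_{\ell+1}^+\|\,\|W_{\ell+1}\|\,|N_\ell|.$$
Sum over $\ell$. All Jacobians $\mathcal J_{s,\ell}=\partial H_\ell/\partial H_s$, and all $|W_\ell|$, are then bounded by a single poly quantity $K_1\ge1$.

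*A neighborhood.* The layer map $(W,H)\mapsto\psi(WH)$ has first and second derivatives of norm at most $CK_1^2$ on the set where $|W|\le K_1+1$ and $|H|\le\sqrt d$.

Move $(\Sigma,W)$ along a segment of length $r$. As long as all Jacobians have norm at most $3K_1$, each $H_\ell$ moves by at most $CK_1Lr$. Each one-layer Jacobian then moves by at most $CK_1^3Lr$. With tildes for the perturbed quantities,
$$\tilde{\mathcal J}_{s,\ell}-\mathcal J_{s,\ell}=\sum_{i=s+1}^{\ell}\tilde{\mathcal J}_{i,\ell}\,(\tilde{\mathcal J}_{i-1,i}-\mathcal J_{i-1,i})\,\mathcal J_{s,i-1}.$$
This has norm at most $CK_1^5L^2r$. By continuity, all Jacobians have norm at most $2K_1$ on the ball of radius $c/(K_1^4L^2)$.

On this ball, the chain rule bounds the first derivative of $H_L$ by $CK_1L$ and its second derivative by $CK_1^5L^3$. Shrinking the radius by a constant factor keeps $\|H_L^+\|$ bounded. Since $P=H_L\Sigma^{-1/2}$ in the reduced coordinates, the theorem follows. ∎

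### A.5 Proof of Theorem 4.2

Return to the original coordinates. In this proof $O(\cdot)$ is deterministic, with constants independent of $L$, $K$ and $\eta$.

Put $Q=UA^\top$. Work on the event of Theorem 4.1, applied with $\zeta/2$, intersected with the event $\sigma_{\min}(Q_0)\ge c$. For small $c$ this has probability at least $1-\zeta$. We may enlarge $K$ by any constant factor, and we take $\eta\le K^{-5}$. Define
$$B_*=Q^\top\Sigma^{-1},\qquad E=VP-B_*,\qquad R=B_*U-A,\qquad x=|R|,\qquad e=|E\Sigma^{1/2}|.$$
Then $F-A=EU+R$ and $RU^\top=0$. So $\mathcal L=(x^2+e^2)/2$.

We prove by induction that three conditions hold at every step:

- $(\Sigma,W)$ is within $1/(2K)$ of its initial value;
- $|V|\le K$;
- $\sigma_{\min}(Q)\ge\sigma_{\min}(Q_0)/2$.

Under these conditions $x\le\sqrt n$ and $e\le CK$, and the singular values of $B_*$ lie in $[c,C]$. Primes now denote the next iterate.

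The derivative of the loss with respect to $P$ is $V^\top E\Sigma$. Hence
$$\nabla_V\mathcal L=E\Sigma P^\top,\qquad \nabla_W\mathcal L=O(K^2e),\qquad \nabla_U\mathcal L=B_*^\top R+O(K^2e).$$
The leading term for $U$ is a version of Oja's subspace rule [16]. Because $RU^\top=0$, it leaves $\Sigma$ unchanged to first order. So
$$|(\Sigma',W')-(\Sigma,W)|\le C(\eta K^2e+\eta^2x). \tag{4}$$

We also have $B_*'=B_*+O(\eta x+\eta K^2e)$. Therefore
$$E'=E(I-\eta_V\Sigma P^\top P)+O(\eta K^4e+\eta x).$$
The eigenvalues of $\Sigma^{1/2}P^\top P\Sigma^{1/2}$ lie in $[c,d]$, since $|H_L|^2\le d$. Moreover, $x'=\min_B|BU'-A|\le|B_*U'-A|$. For large $K$, these facts give
$$e'\le(1-c)e+C\eta x,\qquad x'\le(1-c\eta)x+C\eta K^2e .$$
Thus $x+\sqrt\eta\,e$ contracts by a factor $1-c\eta/2$ at each step. Substitute this into the recursion for $e$. After decreasing $c$, we obtain
$$x_t+e_t\le C(1-c\eta)^t,\qquad\sum_tx_t\le C/\eta,\qquad\sum_te_t\le C.$$

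By (4), $(\Sigma,W)$ moves by at most $C\eta K^2$ in total. Also $|V|\le C\sum_te_t\le C$. Finally, $AA^\top=I$ gives
$$Q'=\big(I+\eta\,\Sigma^{-1}(\Sigma-QQ^\top)\Sigma^{-1}\big)Q+O(\eta K^2e).$$
Here $\Sigma-QQ^\top=U(I-A^\top A)U^\top\succeq0$. So $\sigma_{\min}(Q)$ falls by at most $C\eta K^2$ in total. This closes the induction and proves the convergence rate.

It remains to check stability. The update segments stay in the ball of Theorem 4.1, with $|V|\le C$. There the readout block of the Hessian has norm at most $d$, the mixed block at most $CK$, and the hidden block at most $CK^2$. Since $\frac12+C\sqrt\eta K+C\eta K^2\le1$, the run is stable. ∎

### A.6 Proof of Theorem 4.3

Choose a unit vector $u_1$ orthogonal to the columns of $H_1$, as a function of $H_1$. Put $u_{\ell+1}=D_{\ell+1}W_{\ell+1}u_\ell$. Let $w_\ell$ be the squared distance from $u_\ell$ to the column space of $H_\ell$. In the notation of A.1,
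$$w'/w=(1+p)\,|(I-\Pi_{DG})D\xi|^2/d,$$
where $\xi$ is standard Gaussian and independent of $G$.

The quantity $|(I-\Pi_{DG})D\xi|^2/d$ is a Schur complement of $\frac1d\sum_js_j^2(g_j,\xi_j)(g_j,\xi_j)^\top$. So its inverse is $O(1)$, by the argument of Fact A.1. Also $|D\xi|^2/d=|\xi|^2/d-q+O(\tau\omega)$ and $|\Pi_{DG}D\xi|^2=O(1)$. Therefore
$$\mathbb E\log\frac{w'}w=p-q+O(\omega^2),\qquad \mathbb E\log\frac{\det M'}{\det M}=np-(n+2)q+O(\omega^2).$$

Consider
$$\Psi=-\log w+\frac{\log\det M}{n+2}+k\chi .$$
Its mean increment is at most $-2\mu+C\omega^2+k\,\mathbb E(\chi'-\chi)$. By (3) and Lemma A.3, this is at most $-\mu$ once $k$, and then $C_0$, are large enough. The increments have bounded variance. So $\Psi_{L-1}\le-\mu L/2$ with probability tending to one. Since $\log\det M+\chi$ is bounded below independently of $L$, we get $w_{L-1}\ge ce^{\mu L/2}$.

After the first step, $V=\eta_VAH_L^\top$. Condition on the first $L-1$ layers, on $U$, and on $W_LH_{L-1}$. Then $Vu_L$ is Gaussian with covariance
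$$\eta_V^2\,\frac{1+p}{d}\,w_{L-1}\,AH_L^\top D_L^2H_LA^\top .$$
Here $H_LA^\top=PUA^\top$. The least singular values of $P$, $UA^\top$, $D_1$, $D_L$ and $H_0$ are bounded below in probability, uniformly in $L$. For $P$ this is Theorem 4.1, and for $D_L$ it follows from $q\le2$.

The $W_1$ block of the twin's Hessian has top eigenvalue
$$\|VD_LW_L\cdots D_2W_2D_1\|^2\,\|H_0\|^2. \tag{5}$$
By Gaussian anti-concentration, (5) is at least $\eta_V^2e^{\mu L/2}$ times a factor that is bounded below in probability. This proves (i).

For gradient descent, stability at the second step now forces $\eta\le\eta_V^{-2}e^{-\mu L/3}\le e^{-\mu L/6}$.

In ICS-free descent, $U$ is updated before $W_1$ in the second sweep, so we must check that $\|H_0\|$ in (5) stays bounded below. By (2), the loss has already fallen by at least $\frac12\eta_V|AH_L^\top|^2$, where $H_L$ is the initial feature matrix. The total decrease is at most
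$$\langle F,A\rangle\le\sqrt n\,\eta_V|AH_L^\top|\,\|P\|\,\|U\|.$$
So $\|U\|$, and hence $\|H_0\|$, is still bounded below in probability. The same bound on $\eta$ follows.

By (2) and the Cauchy–Schwarz inequality, $|U_t-U_0|\le\sqrt{n\eta t}$. This is $o(1)$ for $t\le e^{\mu L/8}$. The rows of $F_t$ lie in the row space of $U_t$, which proves (ii). ∎

### A.7 Proof of Theorem 4.4

Here $P=W_L\cdots W_1$. By [15], the Lyapunov exponents of the square layers are $\lambda_i=\frac12\mathbb E\log(s^2\chi^2_{d-i+1}/d)$. In particular $\lambda_1>\lambda_2$, and for a product $P_k$ of $k$ square layers,
$$k^{-1}\,\mathbb E\log\|{\wedge^2}P_k\|\to\lambda_1+\lambda_2.$$
Put $\vartheta=(\lambda_1-\lambda_2)/10$. All events below have probability tending to one. The letter $c$ denotes the constant of the theorem, and $C$ does not depend on it.

*Step 1: near the initialization, the output has almost rank one.* Fix $k$ such that the average above is at most $\lambda_1+\lambda_2+\vartheta/4$. For a block of $k$ layers, define
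$$g_m=\sup_{E_1,\dots,E_k}\Big(\log\Big\|{\wedge^2}\prod_i(W_i+E_i)\Big\|-m\sum_i|E_i|^2\Big).$$
The positive part of $g_1$ is integrable. As $m\to\infty$, $g_m$ decreases to the unperturbed value. So we can fix $m$ with $\mathbb Eg_m\le k(\lambda_1+\lambda_2+\vartheta/2)$.

Choose $\rho\in(0,1]$ with $m\rho^2\le\vartheta/4$. Let $\mathcal B$ be the ball of radius $\rho\sqrt L$ around the initial $(U,W)$. Apply the law of large numbers to the blocks. The boundedly many leftover layers contribute $O(\log L)$. We find that, throughout $\mathcal B$,
$$\|{\wedge^2}P\|\le e^{(\lambda_1+\lambda_2+\vartheta)L},\qquad |U|^2+|W|^2\le CL.$$

Initially $\|PU\|\ge e^{(\lambda_1-\vartheta)L}$. Stability therefore forces $\eta_V\le e^{-2(\lambda_1-\vartheta)L}$. By (2), $|V_t|^2\le n\eta_Vt$.

Take $c\le\min(\vartheta,1)$ and put $\theta=e^{-cL}$. If $t\le1/\theta$ and the iterate lies in $\mathcal B$, then
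$$\sigma_2(F_t)^2\le\|{\wedge^2}F_t\|\le CLt\,e^{-7\vartheta L},\qquad\text{so}\qquad\sigma_2(F_t)=o(\theta).$$
Let $z_t=n/2-\mathcal L_t=\langle F_t,A\rangle-|F_t|^2/2$, and let $u$ be the top left singular vector of $F_t$. Since $|u^\top A|=1$,
$$|u^\top(F_t-A)|^2=1-2z_t+o(\theta). \tag{6}$$
In particular $z_t\le\frac12+o(\theta)$. It remains to show that the run stays in $\mathcal B$ for $1/\theta$ steps.

*Step 2: the path is short.* Let $r_t=\eta\gamma_t$ be the length of step $t$ in $(U,W)$. Here $\gamma_t$ is the norm of the hidden gradients used in that step. Put $D_t=z_{t+1}-z_t$. By (2),
$$r_t\le\sqrt{2\eta D_t}\le\sqrt n,\qquad r_t\le2D_t/\gamma_t .$$
Consider the steps up to the first exit from $\mathcal B$. The following kinds of steps have total length $O(1)$.

- The exit step, and the steps in which $z$ crosses $\theta$ or $\frac12-\theta$. There are at most three of these.
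- The other steps with $z_{t+1}\le\theta$ or $z_t\ge\frac12-\theta$. Their total decrease is at most $3\theta$ and they number at most $1/\theta$, so the Cauchy–Schwarz inequality applies.
- The steps with $z_{t+1}\ge2z_t$. Their lengths are bounded by a geometric series.

The remaining steps have $\theta\le z_t\le z_{t+1}\le\min(2z_t,\frac12-\theta)$. We split them into three cases.

(a) *$D_t\ge z_t/(8(L+2))$.* Then $r_t\le C\sqrt{\eta L}\,D_t/\sqrt{z_t}$. These lengths sum to at most $C\sqrt{\eta L}$.

(b) *Case (a) fails and $|F_t|^2\le z_t/4$.* We claim that every gradient of the step is evaluated at a point with $|F|^2\le z_t$. This is clear for gradient descent. In a sweep, $F$ is linear in each layer, so stability bounds each squared change of $F$ by twice the corresponding decrease in the loss. Thus $F$ moves by at most $\sqrt{2(L+2)D_t}\le\sqrt{z_t}/2$, which proves the claim.

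At such a point the current progress $z$ is at least $z_t$. Hence
$$\langle\nabla_{W_\ell}\mathcal L,W_\ell\rangle=\langle F-A,F\rangle=|F|^2/2-z\le-z_t/2 .$$
Summing over $\ell$ gives $\gamma_t\ge\sqrt L\,z_t/C$. These lengths therefore sum to at most $C\log(1/\theta)/\sqrt L=Cc\sqrt L$.

(c) *Case (a) fails and $|F_t|^2>z_t/4$.* Both algorithms evaluate $\nabla_U\mathcal L$ at the start of the step, and $U^\top\nabla_U\mathcal L=F^\top(F-A)$. By (6),
$$\gamma_t\ge\frac{\sqrt{z_t(1-2z_t)}}{C|U_t|}.$$
So $r_t\le a_t|U_t|$, where $\sum_ta_t\le C\int_0^{1/2}dz/\sqrt{z(1-2z)}\le C$.

The norm $|U_t|$ is at most $|U_0|$ plus the path length so far. By Grönwall's inequality, the whole path has length at most
$$C\big(1+|U_0|+\sqrt{\eta L}+c\sqrt L\big).$$
For $\eta\le c$, with $c$ small and $L$ large, this is less than $\rho\sqrt L$. So no exit occurs. ∎

### A.8 Proof of Theorem 4.5

Let $z_\ell=W_\ell h_{\ell-1}+b_\ell$. Propagate a nonzero tangent vector by $u_\ell=D\Phi(z_\ell)W_\ell u_{\ell-1}$. The pairs
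$$X_\ell=\big(z_\ell,\ W_\ell u_{\ell-1}/|u_{\ell-1}|\big)$$
form a Markov chain. We have $\log(|u_\ell|/|u_{\ell-1}|)=f(X_\ell)$, where $f(z,y)=\log|D\Phi(z)y|\le\log(C|y|)$.

The states $h_\ell$ are bounded and the bias variance is positive. So the transition laws are centered Gaussians whose covariances lie in a compact set of positive definite matrices. All of them dominate $\epsilon$ times one fixed nondegenerate Gaussian law, for some $\epsilon\in(0,1)$.

By Doeblin's theorem [14], the chain is uniformly ergodic. It can also be realized so that it restarts from that fixed law at the successes of independent coin flips of probability $\epsilon$. Let $\lambda\in[-\infty,\infty)$ be the stationary mean of $f$.

*Case $\lambda<0$.* Truncate $f$ from below so that its stationary mean stays negative. By uniform ergodicity and the uniform moment bounds, there is $k$ such that the truncated $k$-step sum has mean at most $-1$ from every start. This sum is bounded below and has bounded exponential moments. So for small $\alpha>0$, the expectation $\mathbb E(|u_k|/|u_0|)^\alpha$ is uniformly smaller than one.

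By compactness and dominated convergence, there are $r>0$ and $\rho<1$ with the following property. If $h_0,h_0'$ lie in a fixed ball containing the range of $\Phi$ and $|h_0-h_0'|\le r$, then
$$\mathbb E|h_k-h_k'|^\alpha\le\rho\,|h_0-h_0'|^\alpha .$$
Start from a distance of at most $2^{-1/\alpha}r$. The maximal inequality for supermartingales shows that, with probability at least $\frac12$, we have $|h_{ik}-h_{ik}'|^\alpha\le\rho^ir^\alpha$ for all $i$.

From any pair in the ball, one sufficiently small weight matrix brings the distance below this threshold. That event has probability bounded away from zero. By Lévy's zero–one law, the trajectories almost surely merge at a fixed exponential rate. This gives (i).

*Case $\lambda\ge0$.* Couple the chain to a stationary two-sided version from its first restart onward. Read the complete restart cycles before time $L$ in reverse order, and let $Y_1,Y_2,\dots$ be their sums of $f$. These are i.i.d. with mean $\lambda/\epsilon\ge0$, and $Y_1^+$ has all moments. They are not constant, as the cycles of length one show.

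Put $k=\lfloor\epsilon L/2\rfloor$, $x=2L^{1/3}$ and $S_i=Y_1+\dots+Y_i$. Let $\mathcal E$ be the event that $\max_{i\le k}S_i\le x$. Optional stopping at the first passage above $x$ gives
$$\mathbb E[(x-S_k)\mathbf 1_{\mathcal E}]\le x+\mathbb E\max_{i\le k}Y_i^+\le x+Ck^{1/4}.$$

The Kolmogorov–Rogozin inequality [7] says that a sum of $k$ i.i.d. nonconstant variables lies in a given interval of length $y\ge1$ with probability at most $Cy/\sqrt k$. Hence
$$\Pr(\mathcal E)\le\frac{Cy}{\sqrt k}+\frac{x+Ck^{1/4}}y .$$
With $y=k^{5/12}$, the right side tends to zero.

With probability tending to one, these $k$ cycles all come after the first restart. The sum of $f$ over the final incomplete cycle is bounded in probability. So, with probability tending to one, some $\ell$ satisfies $|u_L|/|u_{\ell-1}|\ge\exp(\frac32L^{1/3})$.

Finally, $u_L=(\partial h_L/\partial b_\ell)W_\ell u_{\ell-1}$, and $\max_\ell\|W_\ell\|\le L$ with probability tending to one. This gives (ii). ∎
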